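\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{A Short Proof of Prior Weight Monotonicity for Exponential Family Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Bayesian bandit whose arms produce exponential family observations and carry independent conjugate priors. Yu (2011) proved that, for any discount sequence, the maximum expected payoff decreases in the prior weight of an arm when its prior mean is held fixed. We give an elementary proof based on one pointwise inequality and one induction. It needs neither the variation-diminishing theorem nor a preliminary proof of convexity in the prior mean. The argument applies to priors ordered by relative log-concavity, whether conjugate or not, and so also answers a question of Yu about normal bandits.
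\end{abstract}

\section{Introduction}
A player makes $n$ successive pulls, each time choosing one of two arms in the light of the outcomes seen so far. The $i$th outcome is counted with a weight $a_i\geq 0$. Each arm is governed by an unknown parameter with a given prior, and the value of the bandit is the largest expected weighted total that a strategy can achieve (Berry and Fristedt 1985). Since a pull brings information as well as a reward, uncertainty about an arm ought to raise this value.

Gittins and Wang (1992) confirmed such an effect for the Gittins indices of Bernoulli and normal arms; see also Yao (2006). Yu (2011, Theorem 2) established it for exponential families with conjugate priors and arbitrary discounting: at a fixed prior mean, the value decreases in the prior weight. (The result was published in Yu 2017; we refer throughout to the 2011 version.) That proof has two inductions. The first shows that the value is convex in the prior mean, and the second combines this with a convex order inequality for contractions. Both compare predictive distributions by means of the variation-diminishing property of the Laplace transform.

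Bayraktar and Wang (2026) recently obtained the ingredients of such an argument without conjugacy. They show that the transition law of a posterior mean decreases in the convex order as information accumulates, and that it preserves convexity. Their proofs differentiate along curves of posteriors, once for the first result and twice for the second. They then apply a covariance inequality derived from the association of multivariate totally positive measures. For symmetric location experiments, a related one-observation comparison of priors is given by Vaeth (2026).

This paper shortens the argument in two places. First, posterior means under two priors are compared by integrating a pointwise inequality, (\ref{point}) below. No interpolation between the priors is needed, and the only property of the observations used is their monotone likelihood ratio. Second, no convexity preservation theorem is required. The convex function that enters the induction is a lower envelope, and is convex by construction.

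Several ingredients are taken from or shared with earlier work. Keeping the optimal event fixed while the prior changes, and exploiting linearity in the threshold, are devices used by Bayraktar and Wang (2026). For equal means, the conclusion of our Lemma~\ref{lem} is essentially their Theorem 3.1 and Remark 3.1, without the conditions on the interpolating curve. Induction over pairs of priors ordered by relative log-concavity, convexity of the value under mixing of priors, and closure of log-convexity under mixtures all appear in Yu (2011, proofs of Proposition 2 and Theorem 3).

Section~2 fixes notation and recalls two elementary facts. Section~3 compares posterior means, and Section~4 proves the monotonicity theorem. Section~5 records consequences for one-armed and normal bandits, and Section~6 discusses the scope of the method.

\section{Preliminaries}
The terms increasing and decreasing are meant in the weak sense. Given its parameter $\theta$, an arm produces independent observations from the law
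$$P_\theta({\rm d}x)=e^{\theta x-\psi(\theta)}\,\nu({\rm d}x),$$
where $\nu$ is a $\sigma$-finite measure on $\mathbf{R}$, not concentrated at one point, and $e^{\psi(\theta)}$ is the normalizing constant. The interval $\Theta=\{\theta:\psi(\theta)<\infty\}$ is assumed to have a nonempty interior $T$. On $T$ the mean $m(\theta)=\psi'(\theta)$ of $P_\theta$ is continuous and strictly increasing.

By a {\it prior} we mean a positive probability density $f$ on $T$ with $\int |m|f<\infty$. Its {\it prior mean} is $\mu(f)=\int mf$, and $E_f$ denotes expectation when $\theta\sim f$ and $X\mid\theta\sim P_\theta$. The posterior after observing $x$ is
$$f^x(\theta)\propto e^{\theta x-\psi(\theta)}f(\theta).$$
It is again a prior when $\int(1+|m|)e^{\theta x-\psi}f<\infty$. Such $x$ form an interval, by convexity in $x$, and its complement is $\nu$-null, by Tonelli's theorem. We write $f^x$ only for these $x$. Following Whitt (1985), we write $f\leq_{\rm lc}g$ if $g/f$ is log-convex.

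The conjugate $(\gamma,\tau)$ prior is proportional to $e^{\gamma\theta-\tau\psi(\theta)}$. Here $\tau>0$ is the {\it prior weight}, and $\gamma/\tau$ lies in the interior of the convex hull of the support of $\nu$. As in Yu (2011), statements about conjugate priors are made in the setting where
\begin{equation}
\label{mean}
\mbox{the $(\gamma,\tau)$ prior has prior mean $\gamma/\tau$.}
\end{equation}
This holds whenever $\Theta$ is open (Diaconis and Ylvisaker 1979, Theorem 2); see also Remark~2 in Section~4.

Let $V(f;h;A_n)$ be the value when arms 1 and 2 have independent priors $f$ and $h$ and the discount sequence is $A_n=(a_1,\ldots,a_n)$, $a_i\geq0$. For conjugate priors we also write $V(\gamma_1,\tau_1;\gamma_2,\tau_2;A_n)$. Given the parameters, the expected payoff of a fixed strategy does not involve the priors, and is at most $(|m(\theta_1)|+|m(\theta_2)|)\sum a_i$ in absolute value. Thus $V$ is finite and, being a supremum of linear functions of $f$, is convex under mixing of the priors for arm 1. With $A_n^1=(a_2,\ldots,a_n)$ and $V=0$ for $n=0$, dynamic programming gives $V=\max\{V^1,V^2\}$, where
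\begin{align}
\label{V1}
V^1(f;h;A_n)&=a_1\mu(f)+E_fV(f^X;h;A_n^1),\\
\label{V2}
V^2(f;h;A_n)&=a_1\mu(h)+E_hV(f;h^X;A_n^1).
\end{align}

We use two textbook facts on stochastic orders (Shaked and Shanthikumar 2007, Chapters 1 and 4), and include their proofs.

{\it Single crossing.} Let $p$ and $q$ be probability densities with respect to a common measure on an interval. Say that $q$ crosses $p$ from below if, for some point $t$, we have $q\leq p$ to the left of $t$ and $q\geq p$ to the right. Then, for every increasing $w$ integrable under both,
\begin{equation}
\label{cross}
\int w\,(q-p)=\int (w-w(t))(q-p)\geq 0.
\end{equation}
The inequality is strict if $w$ is strictly increasing and the two laws differ. In particular, $\mu(f^x)$ increases in $x$, and $P_\theta(B)$ increases in $\theta$ for each right half-line $B$, because in both cases the ratio of the relevant densities is an increasing exponential.

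{\it Increasing convex order.} For integrable random variables, write $U\leq_{\rm icx}W$ if $E(U-\lambda)^+\leq E(W-\lambda)^+$ for all real $\lambda$. If $U$ and $W$ take values in an interval $J$ that is unbounded to the left, this implies
\begin{equation}
\label{icx}
E\phi(U)\leq E\phi(W)
\end{equation}
for every $\phi:J\to\mathbf{R}$ that is increasing, convex and bounded below. Indeed, $\phi(u)=\phi(-\infty)+\int(u-\lambda)^+\,{\rm d}\phi'(\lambda)$, apart from a possible upward jump at a right end point $u_*\in J$. Such a jump is a positive multiple of the bounded limit of $\epsilon^{-1}(u-u_*+\epsilon)^+$ as $\epsilon\downarrow0$.

\section{Posterior means}
Lemma~\ref{lem} concerns a single observation. One may read $E_f(\mu(f^X)-\lambda)^+$ as the gain from observing $X$ and then having the option of buying one pull at the price $\lambda$. We show that the buying rule which is optimal under $f$ earns at least as much under $g$.

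\begin{lemma}
\label{lem}
Let $f$ and $g$ be priors such that $r=g/f$ is convex and $\mu(f)\leq\mu(g)$. Then, for all real $\lambda$,
$$E_f(\mu(f^X)-\lambda)^+\leq E_g(\mu(g^X)-\lambda)^+.$$
\end{lemma}
\begin{proof}
If $m-\lambda$ has constant sign on $T$, the two sides are $(\mu(f)-\lambda)^+$ and $(\mu(g)-\lambda)^+$. So assume $\lambda=m(t_0)$ with $t_0\in T$. Up to a $\nu$-null set, $B=\{x:\mu(f^x)>\lambda\}$ is a right half-line (possibly empty or all of $\mathbf{R}$), so $S(\theta)=P_\theta(B)$ is increasing. Conditioning on $X$ and on $\theta$ in turn gives
\begin{align*}
E_f(\mu(f^X)-\lambda)^+&=E_f[(m(\theta)-\lambda)1_B(X)]=\int(m-\lambda)Sf,\\
E_g(\mu(g^X)-\lambda)^+&\geq E_g[(m(\theta)-\lambda)1_B(X)]=\int(m-\lambda)Sg.
\end{align*}
It therefore suffices to prove $\delta(t_0)\geq0$, where
$$\delta(t)=\int(m-m(t))\,S\,(g-f),\quad t\in T.$$

Fix $t\in T$. The slope $k(\theta)=(r(\theta)-r(t))/(\theta-t)$, $\theta\neq t$, is increasing, and so is $S$. Hence $(S-s)k\geq0$ for some $s\in[0,1]$: take the supremum of $S$ on $\{k<0\}$, or $s=0$ if this set is empty. As $m(\theta)-m(t)$ has the sign of $\theta-t$, we obtain
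\begin{equation}
\label{point}
(m-m(t))\,(S-s)\,(g-r(t)f)\geq0\quad\mbox{on } T.
\end{equation}
Write $g-r(t)f=(g-f)-(r(t)-1)f$ and integrate. Since $s(\mu(g)-\mu(f))\geq0$, the result is
\begin{equation}
\label{key}
\delta(t)\geq(r(t)-1)\int(m-m(t))(S-s)f.
\end{equation}

Case (i): $r(t_0)\geq1$. At $t=t_0$ the integral in (\ref{key}) equals $E_f[Z^+-sZ]$, where $Z=\mu(f^X)-\lambda$. This is nonnegative because $0\leq s\leq1$. Thus $\delta(t_0)\geq0$.

Case (ii): $r(t_0)<1$. By (\ref{key}), $\delta(t)\geq0$ whenever $r(t)=1$. The set $I=\{r<1\}$ is an open interval containing $t_0$, and $I\neq T$ because $\int rf=1$. If $I$ extended to the right end of $T$, then $f$ would cross $g$ from below, and (\ref{cross}) would give $\mu(f)>\mu(g)$. So $I$ has a right end point $t_+\in T$, and $\delta(t_+)\geq0$. If $I$ also has a left end point $t_-\in T$, then $\delta(t_-)\geq0$, and $\delta(t_0)\geq0$ follows because $\delta(t)$ is an affine function of $m(t)$. Otherwise $g$ crosses $f$ from below, and (\ref{cross}) yields
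$$\delta(t_0)=\delta(t_+)+(m(t_+)-\lambda)\int S\,(g-f)\geq0,$$
which completes the proof.
\end{proof}

\section{Monotonicity}
Theorem~\ref{general} passes from one observation to the whole bandit. Allowing nonconjugate priors is what keeps the induction short, since we are then free to take mixtures.

\begin{theorem}
\label{general}
If $f\leq_{\rm lc}g$ and $\mu(f)\leq\mu(g)$, then $V(f;h;A_n)\leq V(g;h;A_n)$ for every $h$ and $A_n$.
\end{theorem}
\begin{proof}
The claim is trivial for $n=0$. Assume it for horizon $n-1$ and all priors. Then (\ref{V2}) gives $V^2(f;h;A_n)\leq V^2(g;h;A_n)$. Put $v(p)=V(p;h;A_n^1)$. By (\ref{V1}) it remains to prove $E_fv(f^X)\leq E_gv(g^X)$.

Let $\mathcal{C}$ be the set of priors $p$ for which $pe^{\psi}/f$ is log-convex. Sums of log-convex functions are log-convex by H\"{o}lder's inequality, so $\mathcal{C}$ is a convex set. A factor $e^{\theta x}$ does not affect log-convexity. Hence $\mathcal{C}$ contains every $f^x$ and every $g^x$, and $f^x\leq_{\rm lc}p$ for all $p\in\mathcal{C}$. Define
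\begin{equation}
\label{env}
\phi(u)=\inf\{v(p):\ p\in\mathcal{C},\ \mu(p)\geq u\}
\end{equation}
on the interval $J$ of those $u$ for which such a $p$ exists. This function is increasing, and is bounded below by the payoff from always pulling arm 2. It is convex because $\mathcal{C}$ and $v$ are convex and $\mu$ is linear.

By the induction hypothesis, the infimum at $u=\mu(f^x)$ is attained by $p=f^x$. Therefore
$$E_fv(f^X)=E_f\phi(\mu(f^X))\leq E_g\phi(\mu(g^X))\leq E_gv(g^X).$$
The first inequality follows from Lemma~\ref{lem} and (\ref{icx}), since the log-convex function $g/f$ is convex. The second holds because $g^x\in\mathcal{C}$.
\end{proof}

The main theorem of Yu (2011) is a special case.

\begin{theorem}
\label{main}
If $0<c<\tilde{c}$, then
$$V(\tilde{c}\gamma_1,\tilde{c}\tau_1;\gamma_2,\tau_2;A_n)\leq V(c\gamma_1,c\tau_1;\gamma_2,\tau_2;A_n).$$
\end{theorem}
\begin{proof}
Let $f$ be the $(\tilde{c}\gamma_1,\tilde{c}\tau_1)$ prior and $g$ the $(c\gamma_1,c\tau_1)$ prior. Their prior means agree by (\ref{mean}). Up to a constant, $\log(g/f)$ is the convex function $(\tilde{c}-c)(\tau_1\psi(\theta)-\gamma_1\theta)$. Now apply Theorem~\ref{general}.
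\end{proof}

Proposition 2 of Yu (2011), on which the original proof depends, is now a by-product.

\begin{corollary}
\label{convex}
The function $\gamma_1\mapsto V(\gamma_1,\tau_1;\gamma_2,\tau_2;A_n)$ is increasing and convex.
\end{corollary}
\begin{proof}
Two conjugate priors of equal weight have a log-linear ratio, so Theorem~\ref{general} gives monotonicity. Let $g$ be a mixture of two such priors, and let $f$ be the conjugate prior of that weight with $\mu(f)=\mu(g)$. Then $g/f$ is a sum of two exponentials, so $V(f;h;A_n)\leq V(g;h;A_n)$. The right side is at most the corresponding average of the values of the two components.
\end{proof}

{\bf Remark 1.} The proof of Theorem~\ref{general} uses nothing about the distributional form of arm 2. It applies unchanged if that arm pays a known amount, or is replaced by finitely many independent arms, each contributing a term like (\ref{V2}). The results also hold for an infinite horizon with $\sum a_i<\infty$, because truncation at stage $n$ changes the payoff of every strategy by at most $\int|m|(f+h)\cdot\sum_{i>n}a_i$.

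{\bf Remark 2.} Yu (2011) states and uses (\ref{mean}) without requiring $\Theta$ to be open. When $\Theta$ is not open the identity can fail, and the monotonicity with it. For the L\'{e}vy law $\nu$ with $\psi(\theta)=-\sqrt{-2\theta}$, $\theta\leq0$, the $(c,c)$ prior $f_c$ satisfies $f_c'=c(1-m)f_c$ and $0<f_c(0)\leq1/2$. Hence $\mu(f_c)=1-f_c(0)/c$ tends to 1 from below, and $V(c,c;1,1;A_1)$ is not decreasing in $c$ when $a_1>0$. Theorem~\ref{general} does not use (\ref{mean}). For any $\Theta$, it shows that the value decreases in $c$ whenever the prior mean does.

\section{One-armed and normal bandits}
Suppose arm 2 pays a known amount $\lambda$, and write $V(f;\lambda;A_n)$ for the value. Put
$$\Lambda(f;A_n)=\inf\Big\{\lambda:\ V(f;\lambda;A_n)\leq\lambda\sum_i a_i\Big\}.$$
If $a_1>0$ and the tail sums of $A_n$ form a log-concave sequence, this is the break-even value of the unknown arm (Berry and Fristedt 1985; Yu 2011, Section 5). For infinite geometric discounting it is the Gittins index.

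\begin{corollary}
\label{index}
If $f\leq_{\rm lc}g$ and $\mu(f)\leq\mu(g)$, then $\Lambda(f;A_n)\leq\Lambda(g;A_n)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{general} and Remark~1, every $\lambda$ in the set defining $\Lambda(g;A_n)$ belongs to the set defining $\Lambda(f;A_n)$.
\end{proof}

For ${\rm N}(\theta,1)$ observations and equal prior means, Yu (2011, Section 7) proved the conclusions of Theorem~\ref{general} and Corollary~\ref{index} when either $f$ or $g$ is normal, and asked whether this restriction can be removed. The results above show that it can. They also cover priors supported on a common smaller interval, since the proofs of these two results work with any open subinterval of $\Theta$ as $T$.

\section{Discussion}
The two steps of the proof draw on different properties of the model. Lemma~\ref{lem} uses the monotone likelihood ratio. The exponential form is needed for the envelope (\ref{env}): posteriors arising from different observations differ by log-linear factors, so a single class $\mathcal{C}$ serves for all of them. This ties the order $\leq_{\rm lc}$ to the natural parameter. For Bernoulli arms we thus recover the log-odds comparison noted at the end of Section 6 of Yu (2011), but not Theorem 3 there, which orders the priors on the scale of the success probability.

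Our results compare the values of two different bandits. The conjecture of Berry (1972), that of two arms with equal prior means one should first pull the one with the smaller weight, compares $V^1$ with $V^2$ within a single bandit. It is not decided by this argument.

\end{document}
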